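\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\yr}{y_{\rm ref}}

\title{Horizons and input bounds for Funnel MPC with derivative funnels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Funnel MPC with separate funnels for the tracking error and its derivative is known to be recursively feasible for scalar systems of relative degree two if the prediction horizon $T$ is long enough. We study the same scheme for multi-input multi-output systems with bounded-input, bounded-state internal dynamics. For relative degree two and compatible funnels, every horizon exceeding the time shift $\delta$ works, with an input bound of order $1+1/(T-\delta)$. This order is optimal for $T\ge2\delta$ if the input is penalized and the funnels satisfy a mild condition at the initial time. For arbitrary relative degree, no compatibility is needed: if the funnels can be respected with a small relative margin $\sigma$, then a horizon of order $\log(1/\sigma)\log\log(1/\sigma)$ works for all large input bounds. The second factor can be dropped if the gain matrix is independent of the internal state or the input is not penalized. For every relative degree at least three, we construct funnels for which the order $\log(1/\sigma)$ is necessary, whatever the input bound.
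\end{abstract}

\section{Introduction}

Model Predictive Control (MPC) generates a feedback by solving a sequence of finite-horizon Optimal Control Problems (OCPs). It can only be run if each of these problems is solvable. In the absence of terminal conditions, this \emph{recursive feasibility} is usually obtained from a long prediction horizon, see Gr\"une and Pannek (2017), Esterhuizen et al.\ (2020), or, for a variant with a weighted tail cost, Perez et al.\ (2026). For stabilizable linear systems with quadratic costs and convex constraints, Boccia et al.\ (2014) showed that long horizons cover every compact subset of the interior of the viability kernel.

Funnel MPC (FMPC), introduced by Berger et al.\ (2020), addresses tracking within time-varying error bounds. Its stage cost has a pole at the prescribed bound, like the gain of the funnel controller of Ilchmann et al.\ (2002). For relative degree one, Berger et al.\ (2022) proved that a single input bound yields recursive feasibility for all horizons.

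Our starting point is Theorem~2 of Dennst\"adt (2022). Following Hackl et al.\ (2013), that paper prescribes a second funnel for the derivative of the error. For scalar systems of relative degree two, it obtains feasibility for some sufficiently long horizon and some input bound. The proof is sketched, and a multivariable version is announced. A long horizon is regarded there as necessary, an input bound independent of the horizon is suspected not to exist, and higher relative degree is left open.

Later work reached arbitrary relative degree and arbitrary horizons by changing the scheme. Berger and Dennst\"adt (2022) add feasibility constraints to the OCP. Berger and Dennst\"adt (2024) penalize a weighted sum of the error derivatives with sufficiently large weights, see also the thesis of Dennst\"adt (2026). In these designs the bounds on the individual derivatives result from the design parameters and are not freely prescribed.

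We keep the stage cost of Dennst\"adt (2022), with one prescribed funnel per derivative, and allow any number of inputs and outputs, the two being equal.
\begin{itemize}
\item For relative degree two and the funnels of that paper, \emph{every} horizon $T>\delta$ works. The input bound $C(1/\sigma+1/(T-\delta))$ suffices, where $\sigma$ is the relative distance of the initial error to its funnel boundary. For penalized inputs, small $\sigma$, $T\ge2\delta$ and a mild condition at the initial time, it is optimal up to a constant (Theorem~\ref{Thm:two}).
\item For arbitrary relative degree and without compatibility conditions, the horizon $CL\log(2L)$ suffices for large input bounds. Here $L=\log(3/\sigma)$, and $\sigma$ is a relative margin with which the task can be solved. If the gain matrix is independent of the internal state or the input is not penalized, then $CL$ suffices (Theorem~\ref{Thm:general}).
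\item For each relative degree $r\ge3$ there are funnels for which every system of the class needs a horizon of order $L$, regardless of the input bound (Theorem~\ref{Thm:lower}).
\end{itemize}

\textbf{Notation:} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|_\infty$ is the essential supremum norm. $W^{k,\infty}$ consists of the functions whose weak derivatives of order $0,\dots,k$ are essentially bounded. The \emph{jet} of a function $e$ is $(e,\dot e,\dots,e^{(r-1)})$. The letters $c,C$ denote positive constants which may change from line to line. They depend only on the system and on the data $\yr,\psi,t^0,R,\lambda_u$ introduced below. In Sections~\ref{Sec:general} and~\ref{Sec:example} they may also depend on $\delta$.

\section{System class and control objective}

\subsection{System class}

Let
\begin{equation}\label{eq:Sys}
\dot x=f(x)+g(x)u,\qquad y=h(x),\qquad x(t^0)=x^0\in\R^n,
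\end{equation}
where $u(t),y(t)\in\R^m$ and $f,g$ are locally Lipschitz. Controls are measurable and locally essentially bounded. We assume that, for some $r\ge2$, a $\mathcal C^1$-diffeomorphism $x\mapsto(\zeta,\eta)$ of $\R^n$ with $\zeta=(y,\dots,y^{(r-1)})$ transforms \eqref{eq:Sys} into the Byrnes--Isidori form
\begin{equation}\label{eq:BIF}
y^{(r)}=p(\zeta,\eta)+\gamma(\zeta,\eta)u,\qquad \dot\eta=q(\zeta,\eta).
\end{equation}
Here $p,q$ are continuous, and $\gamma$ is locally Lipschitz and everywhere invertible. The internal dynamics are assumed to be bounded-input, bounded-state (BIBS) stable. That is, for bounded measurable $\zeta$, the equation for $\eta$ has a unique global solution, which is bounded in terms of a bound for $\|\zeta\|_\infty$ and for its initial value. For $r=2$, this class contains the one of Dennst\"adt (2022).

\subsection{Control objective}

Let $\yr\in W^{r,\infty}(\R_{\ge0},\R^m)$ and $e:=y-\yr$. The funnels $\psi=(\psi_0,\dots,\psi_{r-1})$ are taken from
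\[
\cG^0:=\{\varphi\in W^{2,\infty}(\R_{\ge0},\R)\mid \inf\varphi>0\}.
\]
The aim is to achieve
\begin{equation}\label{eq:Obj}
\|e^{(i)}(t)\|<\psi_i(t),\qquad i=0,\dots,r-1,
\end{equation}
for all $t\ge t^0$. Two funnels are called \emph{compatible} if they form a pair in
\[
\cG^1:=\{(\psi_0,\psi_1)\in\cG^0\times\cG^0\mid \inf(\psi_1+\dot\psi_0)>0\}.
\]
We measure the distance to the funnel boundaries by the \emph{margins} $d_i$ and by $\mu_i$, where
\[
d_i:=1-\frac{\|e^{(i)}\|}{\psi_i},\qquad \mu_i:=1-\frac{\|e^{(i)}\|^2}{\psi_i^2}=d_i(2-d_i).
\]
Both are functions of $(t,x)$. Inside the funnels, $d_i\le\mu_i\le2d_i$. Moreover, if a second error has margin $\tilde d_i\ge(1-\kappa)d_i$ with $\kappa\in(0,1)$, then $\tilde\mu_i\ge(1-\kappa)\mu_i$.

Fix $R\ge0$. Let $X^0$ be the set of initial values which satisfy \eqref{eq:Obj} at $t^0$ and $\|\eta(t^0)\|\le R$. For $\sigma\in(0,1]$ put
\begin{align*}
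B_\sigma&:=\{x^0\in X^0\mid d_0(t^0)\ge\sigma\},\\
\cS_\sigma&:=\{x^0\in X^0\mid \text{some control yields } d_i(t)\ge\sigma \text{ for all } i \text{ and all } t\ge t^0\}.
\end{align*}

\section{Funnel MPC}

For $\lambda_u\ge0$, the stage cost is
\[
\ell(t,x,u):=b(t,x)+\lambda_u\|u\|^2,\qquad b:=\sum_{i=0}^{r-1}\frac1{\mu_i},
\]
with $b:=\infty$ if \eqref{eq:Obj} is violated. For $r=2$ it agrees inside the funnels with the cost of Dennst\"adt (2022). The values outside do not matter, because reaching a boundary already makes the cost non-integrable, see Lemma~\ref{Lem:ex}. We write $b(t)$ for $b(t,x(t))$ and $J(u)$ for the integral of $\ell$ over the domain of $u$. If the response does not exist on this domain, then $J(u):=\infty$.

\begin{algo}[FMPC]\label{Algo}
\textbf{Given:} an input bound $M>0$, a time shift $\delta>0$, a horizon $T>\delta$, and $x^0\in X^0$. \textbf{Set} $t_j:=t^0+j\delta$. \textbf{Steps,} for $j=0,1,\dots$:
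\begin{enumerate}
\item[(a)] Measure $x(t_j)$.
\item[(b)] Starting from $x(t_j)$, solve the OCP
\begin{equation}\label{eq:OCP}
V_j:=\min\{J(u)\mid u\in L^\infty([t_j,t_j+T],\R^m),\ \|u\|_\infty\le M\}.
\end{equation}
\item[(c)] Apply a minimizer on $[t_j,t_{j+1})$.
\end{enumerate}
\end{algo}

We say that FMPC \emph{succeeds} on a set of initial values if, for each of them and every choice of minimizers, all problems \eqref{eq:OCP} have a solution of finite cost. By Lemma~\ref{Lem:ex} below, the closed-loop solution is then global, its input is bounded by $M$, and \eqref{eq:Obj} holds for all $t\ge t^0$.

A control, or an error function, is \emph{admissible} on an interval if \eqref{eq:Obj} holds there. A pair $(s,x)$ is \emph{reachable} if an admissible control on $[t^0,s]$ steers some point of $X^0$ to $x$. By the BIBS property, applied from time $t^0$, all reachable states lie in one compact set.

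Let $(s,x)$ be reachable. Every admissible $e\in W^{r,\infty}([s,s'],\R^m)$ whose jet at $s$ matches $x$ is generated by a control: solve for $\eta$ and put $u=\gamma^{-1}(e^{(r)}+\yr^{(r)}-p)$. With
\[
w:=e^{(r-1)}/\psi_{r-1},\qquad G:=\psi_{r-1}\,\gamma(\zeta,\eta)^{-1},
\]
compactness gives
\begin{equation}\label{eq:inv}
\|u-G\dot w\|\le C,\qquad \|G\|+\|G^{-1}\|\le C.
\end{equation}
We may therefore construct error functions instead of controls.

The next lemma is the argument of Berger et al.\ (2022) in the present setting.

\begin{lem}\label{Lem:ex}
Let $(t_j,x(t_j))$ be reachable. A control in \eqref{eq:OCP} has finite cost if and only if it is admissible. If there is such a control, then the minimum is attained.
\end{lem}

\begin{proof}
An admissible control has finite cost by continuity. Conversely, $\mu_i$ is Lipschitz along the response to a bounded control, so $1/\mu_i$ is not integrable up to a first zero of $\mu_i$.

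The responses to a minimizing sequence are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge uniformly, and the controls converge weakly$^*$. Since \eqref{eq:Sys} is affine in $u$, the limits solve \eqref{eq:Sys}. The limit control is bounded by $M$. It is optimal by Fatou's lemma and the weak lower semicontinuity of the $L^2$-norm.
\end{proof}

\section{Main results}

\subsection{Relative degree two}

Every compact set of initial values inside the funnels is contained in $B_\sigma$ for suitable $R$ and $\sigma$. Hence part~(i) below contains Theorem~2 of Dennst\"adt (2022).

\begin{thm}\label{Thm:two}
Let $r=2$, $m\in\N$, $\psi\in\cG^1$ and $\lambda_u\ge0$.
\begin{enumerate}
\item[(i)] There is $C>0$ such that, for all $\sigma\in(0,1]$ and all $T>\delta>0$, FMPC succeeds on $B_\sigma$ whenever
\[
M\ge C\Big(\frac1\sigma+\frac1{T-\delta}\Big).
\]
\item[(ii)] Let $\lambda_u>0$ and $\dot\psi_0(t^0)<\psi_1(t^0)$. There is $c>0$ such that, for all $\sigma\in(0,c]$ and all $T>\delta>0$, FMPC can succeed on $B_\sigma$ only if
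\[
M\ge c\Big(\frac1\sigma+\frac1T\Big).
\]
\end{enumerate}
\end{thm}

\begin{proof}
Put $z:=e/\psi_0$, $\alpha:=\psi_1/\psi_0$ and $\beta:=\dot\psi_0/\psi_0$. Then $\alpha,\beta\in W^{1,\infty}$, $\mu_0=1-\|z\|^2$, and
\[
\dot z=\alpha w-\beta z,\qquad \dot\mu_0=-2\alpha\langle z,w\rangle+2\beta\|z\|^2.
\]
Choose $\Lambda\ge1$ such that $|\dot\mu_0|\le\Lambda$ whenever $\|z\|,\|w\|\le1$.

(i) Define
\[
a:=\frac{2\Lambda^2}{\sigma}+\frac{\Lambda}{T-\delta},\qquad H:=2a\mu_0-\big(\min\{\dot\mu_0,0\}\big)^2.
\]
The inequality $H>0$ is a braking-distance condition, as used for control barrier functions, cf.\ Ames et al.\ (2017). It holds at $t^0$ for all $x^0\in B_\sigma$.

\emph{Step 1: From a reachable pair $(s,x)$ with $H>0$, there is an admissible control on $[s,\infty)$ bounded by $Ca$.}
Since $\psi\in\cG^1$, there are $\theta\in(0,1)$ and $c_1>0$ with $\theta\alpha+\beta\ge c_1$. For $k>0$, let $(z,w)$ solve the linear system
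\[
\dot z=\alpha w-\beta z,\qquad \dot w=-k(w+\theta z),
\]
with the initial value given by $x$. As long as $\|z\|\le1$, variation of constants gives $\|w\|\le\max\{\|w(s)\|,\theta\}<1$. Furthermore,
\[
\ddot\mu_0\ge-2\alpha\langle z,\dot w\rangle-C=-k\dot\mu_0+2k(\theta\alpha+\beta)\|z\|^2-C,
\]
with $C$ independent of $k$. Take $k:=(a+C)/c_1$. Then $\ddot\mu_0\ge a$ almost everywhere on the set where $\mu_0\le1/2$ and $\dot\mu_0<0$.

We have $\dot H=2|\dot\mu_0|(\ddot\mu_0-a)$ where $\dot\mu_0<0$, and $\dot H=2a\dot\mu_0$ elsewhere. So $H$ is nondecreasing while $\mu_0\le1/2$. Where $\mu_0\ge1/2$, we have $H\ge a-\Lambda^2>0$. Consequently,
\[
2a\mu_0\ge H\ge\min\{H(s),a-\Lambda^2\}>0,
\]
and $\|z\|$ never reaches $1$. Since $\|\dot w\|\le2k$, the corresponding control is bounded by $Ca$ due to \eqref{eq:inv}.

\emph{Step 2: Every admissible error on an interval of length $T-\delta$ has $H>0$ at some time.}
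Otherwise $\dot\mu_0\le-\sqrt{2a\mu_0}$ throughout. Then $\sqrt{\mu_0}\le\Lambda/\sqrt{2a}$ at the left endpoint, and $\frac{d}{dt}\sqrt{\mu_0}\le-\sqrt{a/2}$. At the right endpoint this gives
\[
\sqrt{\mu_0}\le\frac{\Lambda-a(T-\delta)}{\sqrt{2a}}\le0,
\]
a contradiction.

\emph{Step 3.} Let $M\ge Ca$. The first OCP is solvable by Step~1 and Lemma~\ref{Lem:ex}. Given a minimizer at time $t_j$, Step~2 provides $s\in[t_{j+1},t_j+T]$ with $H(s)>0$ along its response. Follow the minimizer up to $s$, and use Step~1 afterwards. This control is admissible on $[t_{j+1},t_{j+1}+T]$ and bounded by $M$. Lemma~\ref{Lem:ex} completes the induction.

(ii) Fix a unit vector $\nu$ and a number $v_0>\dot\psi_0(t^0)$ with $|v_0|<\psi_1(t^0)$. For $\sigma\in[0,1]$ let $x_\sigma$ be the initial value with
\[
e(t^0)=(1-\sigma)\psi_0(t^0)\nu,\qquad \dot e(t^0)=v_0\nu,\qquad \eta(t^0)=0.
\]
For $\sigma>0$ we have $x_\sigma\in B_\sigma$ and $\mu_0(t^0)\le2\sigma$. For $\sigma=0$ we have $\dot\mu_0(t^0)<0<\mu_1(t^0)$.

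By continuity and the local boundedness of $f$ and $g$, there are $\vartheta,v\in(0,1)$ and $\sigma_0\in(0,v\vartheta/4)$ with the following property. If $\sigma\le\sigma_0$, $t\le t^0+\vartheta$ and $\int_{t^0}^t\|u\|\le\vartheta$, then the response from $x_\sigma$ stays in a fixed ball, and
\begin{equation}\label{eq:drift}
\dot\mu_0\le-v,\qquad \mu_1\ge v\qquad\text{on }[t^0,t].
\end{equation}
In particular, for every control which is admissible on some $[t^0,t]$,
\begin{equation}\label{eq:short}
\int_{t^0}^t\|u\|\le\vartheta\quad\Longrightarrow\quad t-t^0<\frac{2\sigma}{v}<\frac\vartheta2.
\end{equation}
Success on $B_\sigma$, $\sigma\le\sigma_0$, therefore requires $M\ge v\vartheta/(2\sigma)$.

It remains to find $c_2>0$ such that FMPC does not succeed for $x_{\sigma_0}\in B_\sigma$ if both $T\le c_2$ and $MT\le c_2$. This suffices, because for $T>c_2$ the term $1/T$ is bounded by $1/(c_2\sigma)$.

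Assume success. Let $K\ge2\Lambda$ be a constant fixed below, and put $c_2:=v\vartheta/(4K)$. Along the closed loop write
\[
\rho_j:=\mu_0(t_j),\qquad a_j:=\int_{t_j}^{t_{j+1}}\|u\|.
\]
Let $j^*$ be the first index $j$ with $\rho_j<KT$ or $\sum_{i<j}a_i>\vartheta/4$. It is finite by \eqref{eq:short}.

Let $j<j^*$. Then $t_j<t^0+\vartheta/2$, so \eqref{eq:drift} applies to every continuation on $[t_j,t_j+T]$ that is bounded by $M$. Each such continuation satisfies $\mu_0\ge\rho_j-\Lambda T\ge\rho_j/2$ and is thus admissible.

Replace the minimizer by zero on $[t_j,t_{j+1}]$ and keep the rest of it. By Gronwall's inequality and $T+MT\le1$, the state changes by at most $Ca_j$. Hence $\int b$ increases by at most $CTa_j/\rho_j^2$. The input cost decreases by at least $\lambda_ua_j^2/\delta$. Optimality and $\rho_j-\rho_{j+1}\ge v\delta$ yield
\[
a_j\le\frac{CT\delta}{\rho_j^2}\le\frac{CT}{v}\Big(\frac1{\rho_{j+1}}-\frac1{\rho_j}\Big),
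\]
where $C$ does not depend on $K$. If $j^*\ge1$, then $\rho_{j^*}\ge KT/2$. In all cases, therefore, $\sum_{j<j^*}a_j\le2C/(vK)$.

Fix $K$ so large that this is at most $\vartheta/4$. Then $\rho_{j^*}<KT$ by the definition of $j^*$, and $t_{j^*}<t^0+\vartheta/2$ by \eqref{eq:short}. The length of $[t_{j^*},t_{j^*}+KT/v]$ and the integral of $\|u\|$ over it are both at most $\vartheta/4$. By \eqref{eq:drift}, $\mu_0$ vanishes somewhere in this interval, which contradicts success.
\end{proof}

\begin{rem}
The condition $\dot\psi_0(t^0)<\psi_1(t^0)$ holds for every nonincreasing $\psi_0$. Under the assumptions of~(ii), the required input bound has the exact order $1/\sigma+1/T$ for small $\sigma$ and $T\ge2\delta$. Thus no input bound serves all horizons, as Dennst\"adt (2022) suspected, but every horizon is served by some input bound.

The proof of~(i) does not use optimality. Its constant is independent of $\lambda_u$, and the guarantee persists if Step~(b) returns any control of finite cost bounded by $M$.
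\end{rem}

\subsection{Arbitrary relative degree}\label{Sec:general}

No relation between the funnels is assumed here. A better estimate is obtained under the condition
\begin{equation}\label{eq:special}
\lambda_u=0\qquad\text{or}\qquad \gamma\text{ does not depend on }\eta.
\end{equation}
It holds for all linear systems of our class and for all systems without internal dynamics.

\begin{thm}\label{Thm:general}
Let $r\ge2$, $m\in\N$, $\psi\in(\cG^0)^r$, $\lambda_u\ge0$ and $\delta>0$. There is $C>0$ with the following property. Let $\sigma\in(0,1]$, $L:=\log(3/\sigma)$ and
\begin{equation}\label{eq:horizon}
T-\delta\ge\begin{cases}CL&\text{if \eqref{eq:special} holds},\\ CL\log(2L)&\text{otherwise}.\end{cases}
\end{equation}
Then there is $M_0$ such that FMPC succeeds on $\cS_\sigma$ for every $M\ge M_0$.

Moreover, if $B\subset X^0$ is compact and the control objective can be achieved from each of its points by some control, then $B\subset\cS_\sigma$ for some $\sigma>0$.
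\end{thm}

The proof rests on the fact that an admissible error of cost $A$ can be steered to zero in time $O(\log A)$. We need three lemmas.

We first introduce a smoothing operation. Let $T\ge1$, and let $z\in W^{r-1,\infty}([s,s+T],\R^m)$ be such that $w:=z^{(r-1)}/\psi_{r-1}$ satisfies $\|w\|_\infty\le1$. For $k\ge1$ and $\|w^0\|\le1$ define $z_k\in W^{r,\infty}$ by
\begin{equation}\label{eq:filter}
\begin{gathered}
\dot w_k=k(w-w_k),\qquad w_k(s)=w^0,\\
z_k^{(r-1)}=\psi_{r-1}w_k,\qquad z_k^{(i)}(s)=z^{(i)}(s)\quad(i\le r-2).
\end{gathered}
\end{equation}
Then $w_k(t)$ is a weighted average of $w^0$ and of values of $w$, and $\|\dot w_k\|\le2k$. We have
\[
z_k^{(r-2)}(t)-z^{(r-2)}(t)=-\frac1k\int_s^t\psi_{r-1}\dot w_k .
\]
Integrating by parts, and then integrating repeatedly, gives
\begin{equation}\label{eq:filtererr}
\|z_k^{(i)}-z^{(i)}\|_\infty\le CT^r/k,\qquad i\le r-2.
\end{equation}

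\begin{lem}\label{Lem:margin}
Let $T\ge1$ and $\sigma\in(0,1]$, and let $(s,x)$ be reachable with $d_{r-1}(s)\ge\sigma$. Suppose that $z\in W^{r-1,\infty}([s,s+T],\R^m)$ satisfies $z^{(i)}(s)=e^{(i)}(s)$ for $i\le r-2$, and $\|z^{(i)}\|\le(1-\sigma)\psi_i$ almost everywhere for $i\le r-1$. Then there is an admissible control on $[s,s+T]$ with
\[
\|u\|_\infty\le CT^r/\sigma,\qquad J(u)\le CT^{2r+1}/\sigma^2.
\]
\end{lem}

\begin{proof}
Use \eqref{eq:filter} with $w^0=e^{(r-1)}(s)/\psi_{r-1}(s)$ and $k=CT^r/\sigma$. Then $\|w_k\|\le1-\sigma$. By \eqref{eq:filtererr}, the other margins of $z_k$ are at least $\sigma/2$ if $C$ is large. Now apply \eqref{eq:inv}.
\end{proof}

In the next lemma, no bound on $e^{(r)}$ enters the constants. This is what will make the horizon independent of $M$.

\begin{lem}\label{Lem:fade}
There is $C_0\ge2$ such that the following holds for $A\ge2$, $\kappa\in(0,1/2]$ and $W:=C_0\log(A/\kappa)$. Let $e\in W^{r,\infty}([s,s+W],\R^m)$ be admissible, with $b(s)\le A$ and $\int_s^{s+1}b\le A$. Then there are $s_1\in[s,s+W]$ and $\tilde e\in W^{r,\infty}([s,\infty),\R^m)$ such that $\tilde e$ has the same jet as $e$ at $s$, vanishes on $[s+W,\infty)$, and satisfies:
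\begin{enumerate}
\item[(a)] on $[s,s_1]$, for $i\le r-1$,
\[
\tilde d_i\ge(1-\kappa)d_i,\quad \|\tilde e^{(i)}-e^{(i)}\|\le C\kappa,\quad \|\tilde e^{(r)}-e^{(r)}\|\le C\kappa(1+\|e^{(r)}\|);
\]
\item[(b)] on $[s_1,\infty)$, $\tilde d_i\ge\kappa/2$ for $i\le r-1$.
\end{enumerate}
\end{lem}

\begin{proof}
Shift time so that $s=0$.

\emph{Step 1: A small margin can be made to grow exponentially.}
Fix a smooth nondecreasing function $\varrho$ with $\varrho(t)=\exp(t)$ for $t\le-1$ and $\varrho(t)=1$ for $t\ge0$. For $\alpha\in(0,1]$ put $\rho(t):=\varrho(\alpha(t-W))$. Then $|\rho^{(j)}|\le C\alpha\rho$ for $1\le j\le r$. By the Leibniz rule we can fix $\alpha$, depending only on $\psi$, such that
\begin{equation}\label{eq:Leib}
\|(\rho e)^{(i)}-\rho e^{(i)}\|\le\tfrac12\rho\psi_i\quad(i\le r-1),\qquad \|(\rho e)^{(r)}-\rho e^{(r)}\|\le C\rho .
\end{equation}
Hence the $i$-th margin of $(1-\rho)e$ is at least
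\begin{equation}\label{eq:gain}
(1-\rho)d_i+\rho/2.
\end{equation}
Let $c_0\in(0,1)$ be a constant fixed in Step~2. Since $A/\kappa\ge4$, we can choose $C_0$ so large that
\[
\rho(1)\le c_0\kappa A^{-(r+3)}.
\]
Choose $s_1\in(1,W)$ with $\rho(s_1)=\kappa$. The function $(1-\rho)e$, extended by zero, has all the asserted properties except that its initial jet is wrong.

\emph{Step 2: Correction of the initial jet.}
For $i\le r-2$, the margin $d_i$ has Lipschitz constant $C$, and $d_i(0)\ge1/(2A)$. So $d_i\ge1/(4A)$ on $[0,\tau]$, where $\tau:=c/A\le1$. For $d_{r-1}$ we only know that $\int_0^\tau1/d_{r-1}\le2A$. We therefore weight the correction by this margin.

On $[0,\tau]$ put $\omega(t):=t/\tau$ and $\varphi:=\omega(1-\omega)d_{r-1}$. Define $\Delta$ by
\[
\Delta^{(r-1)}=-\omega\,(\rho e)^{(r-1)}+\varphi P,\qquad \Delta^{(i)}(0)=0\quad(i\le r-2),
\]
where $P$ is an $\R^m$-valued polynomial of degree at most $r-2$. The jet of $\Delta$ vanishes at $0$, and $\Delta^{(r-1)}(\tau)=-(\rho e)^{(r-1)}(\tau)$. By Taylor's formula, the whole jets of $\Delta$ and $-\rho e$ agree at $\tau$ if and only if
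\[
\int_0^\tau(\tau-t)^j\varphi(t)P(t)\,dt=\beta_j,\qquad j=0,\dots,r-2,
\]
for certain vectors $\beta_j$ with $\|\beta_j\|\le C\rho(1)$. The Gram matrix of this system is positive definite, so there is a unique solution $P$.

Let $Q=\sum_jQ_j(\tau-t)^j$ be a component of $P$, and take supremum norms on $[0,\tau]$. Rescaling and the equivalence of norms on polynomials give $|Q_j|\le C\tau^{-j}\|Q\|_\infty$ and $\|\dot Q\|_\infty\le C\tau^{-1}\|Q\|_\infty$. Together with the Cauchy--Schwarz inequality they also give
\[
c\tau^2\|Q\|_\infty^2\le\Big(\int_0^\tau\!\sqrt{\omega(1-\omega)}\,|Q|\Big)^2\le2A\int_0^\tau\!\varphi Q^2\le CA\tau^{2-r}\rho(1)\|Q\|_\infty .
\]
Thus $\|P\|_\infty\le CA^{r+1}\rho(1)$ and $\|\dot P\|_\infty\le CA^{r+2}\rho(1)$. Since $|\dot\varphi|\le C(A+\|e^{(r)}\|)$, we obtain
\[
\|\Delta^{(i)}\|\le\frac{Cc_0\kappa}{A}\quad(i\le r-1),\qquad \|\Delta^{(r)}\|\le\frac{Cc_0\kappa}{A}(1+\|e^{(r)}\|).
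\]

For $i\le r-2$, the $i$-th margin of $e+\Delta$ is therefore at least $(1-Cc_0\kappa)d_i$. Next, $e^{(r-1)}-\omega(\rho e)^{(r-1)}$ is a convex combination of $e^{(r-1)}$ and $((1-\rho)e)^{(r-1)}$. By \eqref{eq:gain} and $\varphi\le d_{r-1}$, the last margin of $e+\Delta$ is at least
\[
(1-\rho-C\|P\|_\infty)\,d_{r-1}\ge(1-Cc_0\kappa)\,d_{r-1}.
\]
None of these constants $C$ depends on $C_0$. Fix $c_0$ with $Cc_0\le1$. Set $\tilde e:=e+\Delta$ on $[0,\tau]$, $\tilde e:=(1-\rho)e$ on $[\tau,W]$, and $\tilde e:=0$ afterwards.
\end{proof}

\begin{lem}\label{Lem:ext}
There is $\Gamma\ge2$ with the following property. Let $A\ge2$, $\kappa\in(0,1/2]$, $W:=C_0\log(3A/\kappa)$ and $T\ge W$. Then there is $M_1=M_1(A,\kappa,T)$ such that, whenever $(s,x)$ is reachable and $u$ is admissible on $[s,s+W]$ with $b(s)\le A$ and $J(u)\le A$, some admissible control $\tilde u$ on $[s,s+T]$ satisfies
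\begin{equation}\label{eq:ext}
\|\tilde u\|_\infty\le M_1,\qquad J(\tilde u)\le\Gamma J(u)+D,\qquad D:=\Gamma T^{2r+1}/\kappa^2.
\end{equation}
Under \eqref{eq:special}, one can achieve $J(\tilde u)\le(1+\Gamma\kappa)J(u)+D$.
\end{lem}

\begin{proof}
\emph{Step 1: Construction.}
Let $e$ be the error generated by $u$. For $i\le r-2$, the margin $d_i$ has Lipschitz constant $C$ and $\int_s^{s+W}1/d_i\le2A$. This implies $d_i\ge c\exp(-CA)$ on $[s,s+W]$.

Let $e_k$ be obtained from $e$ by \eqref{eq:filter} on $[s,s+W]$, with $w^0=w(s)$. By \eqref{eq:filtererr}, for $k\ge A$ large enough in terms of $A$ and $\kappa$, the margins of $e_k$ of order $i\le r-2$ are at least $(1-\kappa)d_i$. The function $\chi(w):=1/(1-\|w\|^2)$ is convex on the open unit ball. Jensen's inequality and Fubini's theorem give
\[
\int_s^{s+W}\chi(w_k)\le\frac{\chi(w(s))}{k}+\int_s^{s+W}\chi(w).
\]
Hence $e_k$ is admissible, and its barrier term $b_k$ satisfies $b_k(s)=b(s)$ and
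\[
\int_s^{s+W}b_k\le(1+2\kappa)\int_s^{s+W}b+1\le3A.
\]

Apply Lemma~\ref{Lem:fade} to $e_k$, with $3A$ in place of $A$, to obtain $\tilde e$ and $s_1$. On $[s,s_1]$, let $\tilde u$ generate $\tilde e$. There $\|\tilde u\|\le Ck$, and
\begin{equation}\label{eq:barrier}
\int_s^{s_1}\tilde b\le(1+6\kappa)\int_s^{s+W}b+2.
\end{equation}
From $s_1$ on, use Lemma~\ref{Lem:margin} with $z=\tilde e$ and $\sigma=\kappa/2$. This part of $\tilde u$ is bounded by $CT^r/\kappa$ and costs at most $CT^{2r+1}/\kappa^2$. If $\lambda_u=0$, the proof is complete.

\emph{Step 2: The input cost.}
Let $\lambda_u>0$, and let $\|\cdot\|_2$ be the $L^2$-norm on $[s,s_1]$. Since $w^0=w(s)$, we have $\dot w_k=E_k*\dot w$. Here $E_k(t):=k\exp(-kt)$ for $t\ge0$, $E_k(t):=0$ for $t<0$, and $\dot w$ is extended by zero. So $\|\dot w_k\|_2\le\|\dot w\|_2$. Lemma~\ref{Lem:fade}(a) gives
\begin{equation}\label{eq:wdiff}
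\|\dot{\tilde w}-\dot w_k\|\le C\kappa(1+\|\dot w_k\|)\qquad\text{on }[s,s_1].
\end{equation}
By \eqref{eq:inv}, $\|\tilde u\|_2\le C\|u\|_2+C\sqrt W$. Together with Step~1 this proves \eqref{eq:ext}.

\emph{Step 3: The case that $\gamma$ does not depend on $\eta$.}
By \eqref{eq:inv}, $\|\dot w\|_2^2\le C(A+W)$. Therefore $w$, $\zeta$ and $G$ are H\"older continuous on $[s,s_1]$ with exponent $1/2$ and a constant $C'$ depending only on the data, $A$ and $\kappa$. It follows that
\[
\|G\,(E_k*\dot w)-E_k*(G\dot w)\|_2\le C'\|\dot w\|_2\int_0^\infty E_k(t)\sqrt t\,dt\le\frac{C'\|\dot w\|_2}{\sqrt k}.
\]
Also, $\|w-w_k\|=\|\dot w_k\|/k\le\|\dot w\|_2/\sqrt k$ on $[s,s_1]$.

Enlarge $k$, still in terms of $A$ and $\kappa$ only. The last two estimates, \eqref{eq:filtererr} and Lemma~\ref{Lem:fade}(a) then give
\[
\|G\dot w_k\|_2\le\|G\dot w\|_2+1,\qquad \|\tilde G-G\|\le C\kappa\quad\text{on }[s,s_1].
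\]
With \eqref{eq:inv} and \eqref{eq:wdiff} we obtain
\[
\|\tilde u\|_2\le\|G\dot w\|_2+C\kappa\|\dot w\|_2+C\sqrt W\le(1+C\kappa)\|u\|_2+C\sqrt W.
\]
Young's inequality yields $\|\tilde u\|_2^2\le(1+C\kappa)\|u\|_2^2+CW/\kappa$. In view of \eqref{eq:barrier}, this proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:general}]
\emph{Step 1: Parameters.}
Taking the constant in \eqref{eq:horizon} large, we may assume $T\ge\max\{2,2\delta\}$. Put
\[
N:=\lceil T/\delta\rceil,\qquad \kappa:=\frac1{4\Gamma N},\qquad A:=\frac{C_1T^{2r+4}}{\sigma^2},
\]
and let $W,D$ be as in Lemma~\ref{Lem:ext}. Since $N\le2T/\delta$, we can fix $C_1\ge2$, independently of $T$ and $\sigma$, such that the cost bound in Lemma~\ref{Lem:margin} is at most $A/2$ and
\[
(\Gamma+1)D\le\frac{A}{4N}.
\]
Let $l:=0$ under \eqref{eq:special}, and $l:=\lceil\Gamma\log(4\Gamma N)\rceil$ otherwise. Then $W+1\le C(L+\log T)$ and $l+1\le C\log(2T)$. Thus \eqref{eq:horizon}, with a sufficiently large constant, implies
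\begin{equation}\label{eq:windows}
T-\delta\ge(l+1)(W+1).
\end{equation}
Let $M_0$ be the maximum of $M_1(A,\kappa,T)$ and the input bound in Lemma~\ref{Lem:margin}. Let $M\ge M_0$ and $x^0\in\cS_\sigma$. By Lemmas~\ref{Lem:ex} and~\ref{Lem:margin}, the first OCP is solvable and $V_0\le A/2$.

\emph{Step 2: One iteration.}
Suppose that $V_j\le A$. Let $J_j$ be the cost of the chosen minimizer on $[t_j,t_{j+1}]$. We claim that the next OCP is solvable and that
\begin{equation}\label{eq:step}
V_{j+1}\le V_j-J_j+\frac{A}{2N}.
\end{equation}
Along the minimizer, every subinterval of length one contains a time $s$ with $b(s)\le A$. Lemma~\ref{Lem:ext} applies at such a time if $s+W\le t_j+T$.

Under \eqref{eq:special}, choose such an $s$ in $[t_{j+1},t_{j+1}+1]$. Follow the minimizer on $[t_{j+1},s]$, and then use Lemma~\ref{Lem:ext}. The cost is at most $V_j-J_j+\Gamma\kappa A+D$, which gives \eqref{eq:step}.

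In the general case we use the hole-filling argument of Widman (1971). Let $F(t)$ be the cost of the minimizer on $[t,t_j+T]$. For $t_j\le t\le t_j+T-W-1$, choose $s\in[t,t+1]$ as above. The tail of a minimizer is optimal, so \eqref{eq:ext} gives
\[
F(s)\le\Gamma\big(F(s)-F(s+W)\big)+D.
\]
Since $F$ is nonincreasing, it follows that
\[
F(t+W+1)\le(1-1/\Gamma)F(t)+D/\Gamma.
\]
After $l$ iterations, the time $t':=t_{j+1}+l(W+1)$ satisfies $F(t')\le A/(4\Gamma N)+D$.

By \eqref{eq:windows}, Lemma~\ref{Lem:ext} can be applied once more, at some $s\in[t',t'+1]$. Following the minimizer on $[t_{j+1},s]$ and switching at $s$ costs at most
\[
V_j-J_j+\Gamma F(t')+D\le V_j-J_j+\frac{A}{2N}.
\]
In both cases, Lemma~\ref{Lem:ex} proves the claim.

\emph{Step 3: Induction.}
Suppose that $V_0,\dots,V_j\le A$. If $j+1\le N$, then \eqref{eq:step} gives $V_{j+1}\le V_0+A/2\le A$.

Otherwise put $i:=j+1-N$. The closed-loop input on $[t_i,t_{j+1}]$ is admissible and bounded by $M$, and this interval contains $[t_i,t_i+T]$. Hence $V_i\le J_i+\dots+J_j$. Summing \eqref{eq:step} yields
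\[
V_{j+1}\le V_i-(J_i+\dots+J_j)+A/2\le A/2.
\]
So all OCPs are solvable, and FMPC succeeds.

\emph{Step 4: The sets $\cS_\sigma$.}
Suppose that the objective can be achieved from $x^0$. Lemma~\ref{Lem:fade}, with $\kappa=1/2$ and $A$ large, provides an admissible error from $x^0$ which vanishes after finite time. Its margins have a positive lower bound. By adding a fixed cut-off function times a polynomial with small coefficients, we can match every nearby initial jet and keep half of this bound. So a relative neighbourhood of $x^0$ in $X^0$ lies in some $\cS_\sigma$. Compactness of $B$ finishes the proof.
\end{proof}

\begin{rem}
Scaling a feasible trajectory towards the origin to gain a margin is also used by Boccia et al.\ (2014). In Lemma~\ref{Lem:fade} the scaling has to be reached from a fixed initial jet, with only integral control of the last margin. All constructed controls serve only as competitors in the proof. Algorithm~\ref{Algo} does not use them, nor does it need the internal coordinates $\eta$.
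\end{rem}

\section{Example}\label{Sec:example}

We now show that Theorem~\ref{Thm:two}(i) does not carry over to $r\ge3$, even if consecutive funnels are compatible. The construction is modelled on the alternating extremal splines of the Landau problem on the half-line, see Schoenberg and Cavaretta (1970).

\begin{thm}\label{Thm:lower}
Let $r\ge3$ and $t^0=0$. There is $\psi\in(\cG^0)^r$, with $(\psi_i,\psi_{i+1})\in\cG^1$ for all $i\le r-2$, such that the following holds. For every system of Section~2.1 with relative degree $r$ and all $\yr$, $R\ge0$, $\lambda_u\ge0$, $\delta>0$, there is $c>0$ such that for each $\sigma\in(0,c]$ some $x^0\in\cS_\sigma$ has this property: if
\[
\delta<T\le c\log(1/\sigma),
\]
then, for every $M>0$ and every choice of minimizers, FMPC started at $x^0$ encounters an OCP without a control of finite cost.
\end{thm}

\begin{proof}
\emph{Step 1: The funnels.}
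Put $\psi_{r-1}(t):=2-\sin(2\pi t)$ and
\[
v(t):=t^2-t+\frac{1-2t}{4\pi}+\frac{\sin(2\pi t)}{4\pi^2},\qquad t\in[0,1].
\]
Then $\ddot v=\psi_{r-1}$, $v(1)=-v(0)$ and $\dot v(1)=-\dot v(0)=1$. The rule $v(t+1)=-v(t)$ therefore extends $v$ to a function in $W^{2,\infty}(\R)$. By convexity, $v(t)\ge1/(4\pi)-t>0$ on $[0,2a]$, where $a:=1/40$.

Choose a smooth $1$-periodic function $\psi_{r-3}$ with
\[
\psi_{r-3}(a)=v(a),\qquad \psi_{r-3}>|v|\quad\text{on }[0,1]\setminus\{a\}.
\]
An antiperiodic function has an antiperiodic primitive. So there is an antiperiodic $\bar z$ with $\bar z^{(r-3)}=v$. Let the remaining funnels be constants with $\psi_i\ge1+\|\bar z^{(i)}\|_\infty+\|\dot\psi_{r-3}\|_\infty$. All consecutive pairs then belong to $\cG^1$.

\emph{Step 2: The initial value.}
For small $\sigma$ put
\[
z_\sigma(t):=\frac{1-C_2\sigma}{2\sigma}\int_{t-\sigma}^{t+\sigma}\bar z .
\]
Then $z_\sigma\in W^{r,\infty}$. As the funnels are Lipschitz, a suitable constant $C_2$ ensures $|z_\sigma^{(i)}|\le(1-\sigma)\psi_i$ for $i\le r-1$. Moreover,
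\begin{equation}\label{eq:init}
|z_\sigma^{(i)}(0)-\bar z^{(i)}(0)|\le C\sigma\quad(i\le r-2),\qquad |z_\sigma^{(r-1)}(0)|\le C\sigma.
\end{equation}
The second estimate holds because $\bar z^{(r-1)}$ jumps from $-2$ to $2$ at $0$.

Fix a unit vector $\nu\in\R^m$. Let $x^0$ be the state with $\eta=0$ whose error jet is that of $z_\sigma\nu$ at $0$. Then $x^0\in\cS_\sigma$.

\emph{Step 3: Consequences of an infinite run.}
Assume that all OCPs along some run have finite value. The closed-loop error $e$ is then admissible on $[0,\infty)$. Put $\xi:=\langle\nu,e^{(r-3)}\rangle-v$ and $\xi_j:=(-1)^j\xi(j)$. For $t\in[0,1]$ put
\[
\pi_j(t):=\psi_{r-1}(t)-(-1)^j\langle\nu,e^{(r-1)}(j+t)\rangle\ge d_{r-1}(j+t)>0.
\]
We have $(-1)^j\ddot\xi(j+t)=-\pi_j(t)$ on $(0,1)$, and $(-1)^j\xi(j+a)<0$. With $\Theta(t):=\min\{(1-a)t,\,a(1-t)\}$, the error formula for linear interpolation reads
\[
(1-a)\xi(j)+a\xi(j+1)=\xi(j+a)+\int_0^1\Theta(t)\,\ddot\xi(j+t)\,dt.
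\]
Multiplying by $(-1)^j$ gives
\[
a\xi_{j+1}\ge(1-a)\xi_j+\int_0^1\Theta\pi_j .
\]
The sequence $(\xi_j)$ is bounded and $(1-a)/a>1$, so $\xi_j\le0$ for all $j$. By \eqref{eq:init}, $\xi_0\ge-C\sigma$, and hence also $\xi_1\ge-C\sigma$. It follows that
\begin{equation}\label{eq:slack}
\int_0^1\Theta\,(\pi_0+\pi_1)\le C\sigma.
\end{equation}

This has two consequences. First, $\pi_0(1)+\pi_1(0)=4$, and both functions have Lipschitz constant $C(1+M)$. So one of them is at least $1$ on an interval of length $c/(1+M)$. By \eqref{eq:slack},
\begin{equation}\label{eq:Mlarge}
1+M\ge c\,\sigma^{-1/2}.
\end{equation}
Second, the closed loop follows the first minimizer on $[0,\delta']$, where $\delta':=\min\{\delta,1\}$. By the Cauchy--Schwarz inequality and \eqref{eq:slack},
\begin{equation}\label{eq:Vlarge}
V_0\ge\int_0^{\delta'}\frac1{2\pi_0}\ge\frac{\big(\int_0^{\delta'}\sqrt\Theta\,\big)^2}{2\int_0^{\delta'}\Theta\pi_0}\ge\frac c\sigma .
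\end{equation}

\emph{Step 4: A cheap control for the first OCP.}
Let $\bar T:=\lceil T\rceil$. Fix $\Omega\ge3$ with $\sum_{l\ge1}(l+1)\Omega^{-l}\le a^2/16$. Define $\Delta$ by
\[
\Delta^{(r-1)}=-(-\Omega)^j\ \text{ on }(j,j+1),\qquad \Delta^{(i)}(0)=0\quad(i\le r-2).
\]
Then $|\Delta^{(i)}(t)|\le\Omega^t$ for $i\le r-1$. On $I_j:=[j+a/2,j+2a]$, Taylor's formula gives
\[
(-1)^j\Delta^{(r-3)}\le-\Omega^j\frac{a^2}{8}+\sum_{i<j}(j-i+1)\Omega^i\le-\frac{a^2}{16}.
\]

Let $\varepsilon:=c_3\Omega^{-\bar T}$ with a small constant $c_3>0$. We check that all margins of $\bar z+\varepsilon\Delta$ on $[0,\bar T]$ are at least $c\varepsilon$.
\begin{itemize}
\item The derivative of order $r-1$ has modulus $\psi_{r-1}-\varepsilon\Omega^j$ on $(j,j+1)$.
\item On $I_j$, the derivative of order $r-3$, multiplied by $(-1)^j$, lies between $0$ and $\psi_{r-3}-\varepsilon a^2/16$.
\item In all other cases, $\bar z^{(i)}$ keeps a fixed positive distance from the funnel boundary, and the perturbation is at most $c_3$.
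\end{itemize}
Add the polynomial of degree at most $r-2$ which makes the derivatives of order $i\le r-2$ at $0$ equal to those of $z_\sigma$. By \eqref{eq:init}, it and its derivatives are bounded by $C\sigma\bar T^r$ on $[0,\bar T]$.

If the constant $c$ in the theorem is small enough, then $\bar T^{2r+1}\Omega^{2\bar T}\le\sigma^{-1/4}$, and the polynomial consumes at most half of the above margin. Also, $d_{r-1}(0)\ge1/2$ by \eqref{eq:init}. Apply Lemma~\ref{Lem:margin} to the resulting function times $\nu$. It yields an admissible control $u$ on $[0,\bar T]$ with
\[
\|u\|_\infty+J(u)\le C\bar T^{2r+1}\Omega^{2\bar T}\le C\sigma^{-1/4}.
\]
For small $\sigma$, this control is bounded by $M$ because of \eqref{eq:Mlarge}. Thus $V_0\le C\sigma^{-1/4}$, which contradicts \eqref{eq:Vlarge} for small $\sigma$.
\end{proof}

For these funnels and under \eqref{eq:special}, Theorems~\ref{Thm:general} and~\ref{Thm:lower} show that the horizon needed on $\cS_\sigma$ has the exact order $\log(1/\sigma)$ as $\sigma\to0$.

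\section{Conclusion}

For relative degree two and compatible funnels, Funnel MPC with a derivative funnel works with every horizon $T>\delta$, and a short horizon is paid for by a larger input bound. From relative degree three on, there are funnels for which no input bound compensates for a short horizon. The horizon required in the worst case is logarithmic in the inverse margin of the tracking task under \eqref{eq:special}, and at most a double-logarithmic factor larger in general.

We do not know whether this factor can be removed. We have also not determined the optimal input bound for $r=2$ when $\delta/T$ is close to one or $\lambda_u=0$, nor the optimal size of $M_0$ in Theorem~\ref{Thm:general}.

\section*{References}
\begin{description}
\item Ames, A.D., Xu, X., Grizzle, J.W., and Tabuada, P. (2017). Control barrier function based quadratic programs for safety critical systems. \emph{IEEE Trans. Autom. Control}, 62(8).
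\item Berger, T. and Dennst\"adt, D. (2022). Funnel MPC with feasibility constraints for nonlinear systems with arbitrary relative degree. \emph{IEEE Control Systems Letters}, 6. arXiv:2203.10328.
\item Berger, T. and Dennst\"adt, D. (2024). Funnel MPC for nonlinear systems with arbitrary relative degree. \emph{Automatica}. arXiv:2308.12217.
\item Berger, T., Dennst\"adt, D., Ilchmann, A., and Worthmann, K. (2022). Funnel model predictive control for nonlinear systems with relative degree one. \emph{SIAM J. Control Optim.}, 60(6). arXiv:2107.03284.
\item Berger, T., K\"astner, C., and Worthmann, K. (2020). Learning-based Funnel-MPC for output-constrained nonlinear systems. \emph{IFAC-PapersOnLine}, 53(2), 5177--5182.
\item Boccia, A., Gr\"une, L., and Worthmann, K. (2014). Stability and feasibility of state constrained MPC without stabilizing terminal constraints. \emph{Systems \& Control Letters}, 72, 14--21.
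\item Dennst\"adt, D. (2022). Towards Funnel MPC for nonlinear systems with relative degree two. arXiv:2202.12926.
\item Dennst\"adt, D. (2026). \emph{Model Predictive Control for output tracking with prescribed performance}. Dissertation, Universit\"at Paderborn, 2025. arXiv:2602.22458.
\item Esterhuizen, W., Worthmann, K., and Streif, S. (2020). Recursive feasibility of continuous-time model predictive control without stabilising constraints. \emph{IEEE Control Systems Letters}, 5(1), 265--270.
\item Gr\"une, L. and Pannek, J. (2017). \emph{Nonlinear Model Predictive Control: Theory and Algorithms}. Springer, 2nd edition.
\item Hackl, C.M., Hopfe, N., Ilchmann, A., Mueller, M., and Trenn, S. (2013). Funnel control for systems with relative degree two. \emph{SIAM J. Control Optim.}, 51(2), 965--995.
\item Ilchmann, A., Ryan, E.P., and Sangwin, C.J. (2002). Tracking with prescribed transient behaviour. \emph{ESAIM Control Optim. Calc. Var.}, 7, 471--493.
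\item Perez, M., Sanchez, I., Fele, F., and Limon, D. (2026). On the recursive feasibility and stability of MPC without terminal constraints. arXiv:2611.23017.
\item Schoenberg, I.J. and Cavaretta, A. (1970). Solution of Landau's problem concerning higher derivatives on the halfline. MRC Technical Summary Report 1050, University of Wisconsin.
\item Widman, K.-O. (1971). H\"older continuity of solutions of elliptic systems. \emph{Manuscripta Math.}, 5, 299--308.
\end{description}

\end{document}
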